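\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\len}{\mathrm{len}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Testing Against Independence with Variable-Length Coding: A Sample-Path Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Salehkalaibar--Wigger formula for the optimal type-II error exponent of distributed testing against independence under an \emph{expected} rate constraint. The proof covers all finite-alphabet memoryless sources, all rates, all type-I error thresholds $\epsilon\in(0,1)$, and stochastic encoders. Its converse needs only the inequalities of Markov and Chebyshev. They single out one realization of the message and the sources, and the auxiliary random variable is essentially the time index along this realization. This variable satisfies the constraints of the formula exactly at every large blocklength.
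\end{abstract}

\section{Introduction}

In the system of Fig.~\ref{fig1}, a transmitter describes its observation $X^n$ by a bit string $\M$. A receiver uses $\M$ and its own observation $Y^n$ to decide whether the two sequences follow a given joint law or are independent. It may wrongly declare independence with probability at most $\epsilon$, and the probability of the opposite error should decay with the largest possible exponent. For strings of at most $nR$ bits, Ahlswede and Csisz\'ar \cite{AC} found this exponent and proved a strong converse: the exponent is the same for all $\epsilon\in(0,1)$. Salehkalaibar and Wigger \cite{SW,SWj} showed that if only the \emph{expected} length is limited to $nR$, then the answer is the Ahlswede--Csisz\'ar exponent at rate $R/(1-\epsilon)$.\footnote{The prose of \cite{SW} gives this rate as $(1-\epsilon)R$. Its Theorem~1 and the journal version \cite{SWj} have $R/(1-\epsilon)$.} The gain comes from giving up on a set of source sequences of probability almost $\epsilon$.

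The hard part of their theorem is the converse. In \cite{SW} it rests on a change of measure \cite{TW} and a lemma on $\eta$-images \cite{TC}, and in \cite{SWj} it uses the blowing-up lemma. For maximum rate constraints, reverse hypercontractivity is an alternative to blowing up \cite{LHV}. The simplest earlier proof that we know is the single-hop case of the method of Hamad, Wigger, and Sarkiss \cite{HWS1,HWS2,HWS3}. They condition the sources on being typical and accepted, and single-letterize the rate and the exponent under the new law. The conditioning breaks the Markov chain $U\to X\to Y$, so a third single-letterization shows that the chain holds asymptotically. A cardinality bound and a convergent subsequence then produce an admissible $U$.

We keep the original law and follow the posteriors $\pi_t$ of $X_t$ given $(\M,X^{t-1})$. Markov's inequality shows that, with probability bounded away from zero, the receiver accepts a message whose rate is at most slightly above $R/(1-\epsilon)$. Chebyshev's inequality then yields one such outcome whose posteriors $\pi_1,\ldots,\pi_n$ can serve as the rows of $P_{X|U}$. One more row makes the marginal and the rate constraint exact, and the Markov chain holds by construction. No image-size bound, blowing-up lemma, multi-letter entropy inequality, asymptotic Markov chain, or subsequence is needed. Nor do we use the results of \cite{AC}, in either direction of the proof.

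Several ingredients have earlier sources. The two log-likelihood sums in our converse, and the way we bound them, are adapted from Oohama's analysis of one-helper source coding \cite[Lemmas~1--4]{Oohama}. He continues with exponential moments, recursively tilted distributions, and a variational formula, which we replace by the choice of one outcome. Chebyshev's inequality for martingale differences is the classical tool of Kemperman and Kesten for the strong converse with feedback, see \cite{Wolfowitz}. Posteriors and martingales also appear in recent work on the Wyner--Ziv problem \cite{Zhou}. Viewing an auxiliary random variable as a mixture of pmfs is standard \cite{WW}. Our achievability scheme is that of \cite{SW}, with a greedy codebook in the manner of Feinstein \cite{Feinstein}.

\subsection{Notation}

Logarithms are to base $2$, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. We write $x^t$ for $(x_1,\ldots,x_t)$ and $P^n$ for the $n$-fold product of a pmf or channel $P$. The set $\{0,1\}^*$ consists of all finite bit strings, including the empty one, and $\len(\m)$ is the length of the string $\m$.

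\begin{figure}[t]
\centering
\begin{tikzpicture}[thick,>=stealth]
\node (x) at (0,0) {$X^n$};
\node[draw,minimum width=9mm,minimum height=6mm] (tx) at (1.4,0) {Tx};
\node[draw,minimum width=9mm,minimum height=6mm] (rx) at (5.6,0) {Rx};
\node (y) at (5.6,1.1) {$Y^n$};
\node (h) at (7,0) {$\hat{\mathcal H}$};
\draw[->] (x)--(tx);
\draw[->] (tx)--node[above]{$\M$} node[below]{$\E[\len(\M)]\le nR$} (rx);
\draw[->] (y)--(rx);
\draw[->] (rx)--(h);
\end{tikzpicture}
\caption{Testing against independence under an expected rate constraint.}
\label{fig1}
\end{figure}

\section{System Model}

Let $P_{XY}$ be a pmf on a finite set $\mathcal X\times\mathcal Y$. After deleting unused letters, its marginals $P_X$ and $P_Y$ are positive. Write $W\triangleq P_{Y|X}$. The pairs $(X_t,Y_t)$, $t=1,\ldots,n$, are i.i.d.\ with pmf $P_{XY}$ under hypothesis $H_0$ and with pmf $P_XP_Y$ under hypothesis $H_1$.

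The transmitter draws $\M\in\{0,1\}^*$ from a conditional pmf $P_{\M|X^n}$, which may be deterministic. The resulting pmf $P_\M$ is the same under both hypotheses and must satisfy
\begin{equation}\label{eq:rate}
\E[\len(\M)]\le nR.
\end{equation}
The receiver declares $\hat{\mathcal H}=H_0$ if $(\M,Y^n)$ lies in an acceptance region $\mathcal A_n\subseteq\{0,1\}^*\times\mathcal Y^n$, and $\hat{\mathcal H}=H_1$ otherwise. Since $\M$ and $Y^n$ are independent under $H_1$, the type-I and type-II error probabilities are
\begin{align}
\alpha_n&\triangleq\Pr[(\M,Y^n)\notin\mathcal A_n\mid H_0],\\
\beta_n&\triangleq\sum_{(\m,y^n)\in\mathcal A_n}P_\M(\m)P_Y^n(y^n).\label{eq:beta}
\end{align}

\begin{definition}\label{def}
An exponent $\theta\ge0$ is \emph{$(\epsilon,R)$-achievable} if some sequence of encoders and acceptance regions satisfies \eqref{eq:rate}, $\alpha_n\le\epsilon$, and
\begin{equation}
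\liminf_{n\to\infty}\frac1n\log\frac1{\beta_n}\ge\theta.
\end{equation}
We write $\theta^*_\epsilon(R)$ for the supremum of these exponents.
\end{definition}

\section{Optimal Error Exponent}

\begin{theorem}[Salehkalaibar and Wigger \cite{SW}]\label{thm1}
For every pmf $P_{XY}$ on finite alphabets, every $\epsilon\in(0,1)$, and every $R\ge0$,
\begin{equation}\label{eq:main}
\theta^*_\epsilon(R)=\max_{\substack{P_{U|X}\colon\\(1-\epsilon)I(U;X)\le R}}I(U;Y),
\end{equation}
where $U$ takes finitely many values and $P_{UXY}=P_{U|X}P_{XY}$.
\end{theorem}

We prove \eqref{eq:main} with a supremum over all finite alphabets for $U$.\footnote{As usual, the supremum is attained because $|\mathcal X|+1$ letters suffice to preserve $P_X$, $I(U;X)$, and $I(U;Y)$ \cite[Appendix~C]{EGK}. This fact only justifies writing ``max'' and plays no other role.} The endpoint $\epsilon=0$ is treated in Remark~\ref{rem:zero}.

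\begin{IEEEproof}
The converse is the subject of Section~\ref{sec:converse}.

\textbf{Achievability}: Sending the empty string and always declaring $H_0$ meets both constraints. This achieves exponent $0$ and takes care of any finite number of blocklengths. So fix a feasible $P_{U|X}$ with $I(U;Y)>0$. Then $I(U;X)>0$, and $X$ is not constant. We may assume $(1-\epsilon)I(U;X)<R$, because erasing $U$ independently with an arbitrarily small probability $\delta$ multiplies both mutual informations by $1-\delta$. Take any $\mu\in(0,\epsilon/3]$ so small that
\begin{equation}\label{eq:mu}
(1-\epsilon+2\mu)(I(U;X)+2\mu)\le R.
\end{equation}
Put $a\triangleq I(U;X)+\mu$ and $b\triangleq I(U;Y)-\mu$, and for each $u^n$ let
\begin{equation}\label{eq:G}
\mathcal G(u^n)\triangleq\big\{y^n\colon P^n_{Y|U}(y^n|u^n)\ge2^{nb}P_Y^n(y^n)\big\}.
\end{equation}
Say that $u^n$ \emph{covers} $x^n$, written $x^n\in\mathcal C(u^n)$, if
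\begin{align}
P^n_{X|U}(x^n|u^n)&\le2^{na}P_X^n(x^n),\label{eq:C1}\\
W^n(\mathcal G(u^n)|x^n)&\ge1-\mu.\label{eq:C2}
\end{align}

Let $(U^n,X^n,Y^n)$ be i.i.d.\ $P_{UXY}$. By the weak law of large numbers, with probability tending to $1$ the pair $(U^n,X^n)$ satisfies \eqref{eq:C1} and $Y^n\in\mathcal G(U^n)$. By Markov's inequality, \eqref{eq:C2} fails with probability at most $\Pr[Y^n\notin\mathcal G(U^n)]/\mu$. Hence $\Pr[X^n\in\mathcal C(U^n)]\ge1-\mu$ for large $n$. Every set $\mathcal D$ with $P_X^n(\mathcal D)\ge2\mu$ then satisfies
\begin{align}
\mu&\le\Pr[X^n\in\mathcal D\cap\mathcal C(U^n)]\nonumber\\
&\le2^{na}\max_{u^n}P_X^n(\mathcal D\cap\mathcal C(u^n)),\label{eq:greedy}
\end{align}
where the second step uses \eqref{eq:C1}.

Now pick codewords $u^n(1),u^n(2),\ldots$ one at a time. While the uncovered set has probability at least $2\mu$, \eqref{eq:greedy} supplies a codeword that lowers this probability by at least $\mu2^{-na}$. Thus at most $2^{na}/\mu$ codewords cover a set of probability at least $1-2\mu\ge1-\epsilon+\mu$. For large $n$ no single $x^n$ has probability above $\mu$, so there is a set $\mathcal E_n$ of covered sequences with
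\begin{equation}\label{eq:En}
1-\epsilon+\mu\le P_X^n(\mathcal E_n)\le1-\epsilon+2\mu.
\end{equation}

\underline{\textit{Transmitter}}: If $x^n\in\mathcal E_n$, it sends the index of the first codeword that covers $x^n$. It uses $\lfloor n(a+\mu)\rfloor$ bits, which is enough for large $n$. If $x^n\notin\mathcal E_n$, it sends the empty string.

\underline{\textit{Receiver}}: It declares $H_0$ exactly when it obtains an index $j$ and $y^n\in\mathcal G(u^n(j))$.

\underline{\textit{Analysis}}: The rate constraint follows from \eqref{eq:mu} and \eqref{eq:En}. By \eqref{eq:C2} and \eqref{eq:En},
\begin{equation}
1-\alpha_n\ge(1-\epsilon+\mu)(1-\mu)\ge1-\epsilon.
\end{equation}
By \eqref{eq:G}, $P_Y^n(\mathcal G(u^n))\le2^{-nb}$ for every $u^n$, and so $\beta_n\le2^{-nb}$. Letting $\mu\to0$ gives $\theta^*_\epsilon(R)\ge I(U;Y)$.
\end{IEEEproof}

\section{Proof of Converse to Theorem~\ref{thm1}}\label{sec:converse}

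Take any sequence of schemes that satisfies \eqref{eq:rate} and $\alpha_n\le\epsilon$. If $R=0$, the message is empty, so $\beta_n=1-\alpha_n$ and the exponent is $0$. Let $R>0$. Fix any $\gamma\in(0,1)$, and then a number $r$ with
\begin{equation}\label{eq:r}
\gamma r<\frac R{1-\epsilon}<r.
\end{equation}
Write $\theta_n\triangleq\frac1n\log\frac1{\beta_n}$ and $\mu_n\triangleq n^{-1/3}$. All probabilities and expectations below are taken under $H_0$.

For $t=1,\ldots,n$, define the pmfs
\begin{align}
\pi_t(x)&\triangleq\Pr[X_t=x\mid\M,X^{t-1}],\\
\rho_t(y)&\triangleq\sum_x\pi_t(x)W(y|x).
\end{align}
Both are functions of $(\M,X^{t-1})$, which we suppress in the notation. On histories of probability zero, set $\pi_t=P_X$. The pmf of $(\M,X^n,Y^n)$ is
\begin{equation}\label{eq:joint}
P_\M(\m)\prod_{t=1}^n\pi_t(x_t)W(y_t|x_t).
\end{equation}
In particular, given the \emph{past} $(\M,X^{t-1},Y^{t-1})$, the letter $X_t$ has pmf $\pi_t$ and the letter $Y_t$ has pmf $\rho_t$. We study the two sums
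\begin{equation}
S_X\triangleq\sum_{t=1}^n\log\frac{\pi_t(X_t)}{P_X(X_t)},\quad
S_Y\triangleq\sum_{t=1}^n\log\frac{\rho_t(Y_t)}{P_Y(Y_t)}.
\end{equation}

\smallskip
\noindent\underline{\textit{Relating the sums to the rate and the exponent}}:
Let $B_n$ be the event that the receiver declares $H_0$ and $\len(\M)\le nr$. By Markov's inequality, \eqref{eq:rate}, and \eqref{eq:r},
\begin{equation}\label{eq:B}
\liminf_{n\to\infty}\Pr[B_n]\ge1-\epsilon-\frac Rr>0.
\end{equation}

By Bayes' rule,
\begin{equation}
2^{S_X}=\frac{P_{X^n|\M}(X^n|\M)}{P_X^n(X^n)}\le\frac1{P_\M(\M)}.
\end{equation}
So $S_X>n(r+\mu_n)$ requires $P_\M(\M)<2^{-n(r+\mu_n)}$. There are fewer than $2^{nr+1}$ strings of length at most $nr$, and therefore
\begin{equation}\label{eq:SX}
\Pr[B_n,\ S_X>n(r+\mu_n)]\le2^{1-n\mu_n}.
\end{equation}

Next, by \eqref{eq:joint} and with the convention $0/0=0$,
\begin{align}
&\E\big[\mathbf 1\{(\M,Y^n)\in\mathcal A_n\}\,2^{-S_Y}\big]\nonumber\\
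&\quad=\sum_{(\m,y^n)\in\mathcal A_n}\!\!P_\M(\m)P_Y^n(y^n)\sum_{x^n}\prod_{t=1}^n\frac{\pi_t(x_t)W(y_t|x_t)}{\rho_t(y_t)}\nonumber\\
&\quad\le\beta_n.\label{eq:key}
\end{align}
To see the inequality, note that the $t$-th factor does not involve $x_{t+1},\ldots,x_n$, and that its sum over $x_t$ is at most $1$ by the definition of $\rho_t$. Summing over $x_n$, then $x_{n-1}$, and so on bounds the inner sum by $1$, and what remains is \eqref{eq:beta}. In particular $\beta_n=2^{-n\theta_n}$ is positive, and Markov's inequality gives
\begin{equation}\label{eq:SY}
\Pr[B_n,\ S_Y<n(\theta_n-\mu_n)]\le2^{-n\mu_n}.
\end{equation}

\smallskip
\noindent\underline{\textit{Selecting one outcome}}:
Let $Z_t$ stand for any one of
\begin{equation}\label{eq:Z}
\log\frac{\pi_t(X_t)}{P_X(X_t)},\qquad\log\frac{\rho_t(Y_t)}{P_Y(Y_t)},\qquad\mathbf 1\{X_t=x\},
\end{equation}
where $x\in\mathcal X$. Its conditional mean $\bar Z_t$ given the past is, respectively,
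\begin{equation}
D(\pi_t\|P_X),\qquad D(\rho_t\|P_Y),\qquad\pi_t(x).
\end{equation}
For each $q>0$ the function $p\mapsto p\log^2(p/q)$ is bounded on $(0,1]$. As the alphabets are finite, conditioning on the past shows that $\E[Z_t^2]\le c$ for a constant $c$ that depends only on $P_{XY}$. The difference $Z_t-\bar Z_t$ has mean zero given the past, and the past determines all earlier differences. The differences are thus uncorrelated and have variance at most $c$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr\bigg[\Big|\frac1n\sum_{t=1}^n(Z_t-\bar Z_t)\Big|>\mu_n\bigg]\le\frac c{n\mu_n^2}=c\,n^{-1/3}.
\end{equation}
Since $X^n$ is i.i.d., the same inequality gives, for each $x$,
\begin{equation}\label{eq:freq}
\Pr\bigg[\Big|\frac1n\sum_{t=1}^n\mathbf 1\{X_t=x\}-P_X(x)\Big|>\mu_n\bigg]\le n^{-1/3}.
\end{equation}

The events in \eqref{eq:SX}, \eqref{eq:SY}, \eqref{eq:cheb}, and \eqref{eq:freq} have total probability tending to $0$. By \eqref{eq:B}, for every large $n$ some outcome $(\m,x^n,y^n)$ of positive probability lies in $B_n$ and avoids all of them. Fix such an outcome. The pmfs $\pi_t$ and $\rho_t$ are now deterministic, and
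\begin{align}
\frac1n\sum_{t=1}^nD(\pi_t\|P_X)&\le r+2\mu_n,\label{eq:p1}\\
\frac1n\sum_{t=1}^nD(\rho_t\|P_Y)&\ge\theta_n-2\mu_n,\label{eq:p2}\\
\Big|\frac1n\sum_{t=1}^n\pi_t(x)-P_X(x)\Big|&\le2\mu_n,\qquad x\in\mathcal X.\label{eq:p3}
\end{align}
These three bounds combine \eqref{eq:cheb}, for the three choices in \eqref{eq:Z}, with \eqref{eq:SX}, \eqref{eq:SY}, and \eqref{eq:freq}, respectively.

\smallskip
\noindent\underline{\textit{Constructing the auxiliary random variable}}:
Define
\begin{equation}\label{eq:pi0}
\pi_0\triangleq\frac1{1-\gamma}\Big(P_X-\frac\gamma n\sum_{t=1}^n\pi_t\Big).
\end{equation}
Its entries sum to $1$, and by \eqref{eq:p3} it tends to the positive pmf $P_X$ as $n\to\infty$. So $\pi_0$ is a pmf for large $n$, and $D(\pi_0\|P_X)\to0$.

Let $U$ equal $0$ with probability $1-\gamma$ and each of $1,\ldots,n$ with probability $\gamma/n$. Given $U=t$, draw $X$ from $\pi_t$, and pass $X$ through $W$ to obtain $Y$. By \eqref{eq:pi0}, $X$ has pmf $P_X$, so the law of $(U,X,Y)$ is of the form $P_{U|X}P_{XY}$. Moreover,
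\begin{align}
I(U;X)&=\frac\gamma n\sum_{t=1}^nD(\pi_t\|P_X)+(1-\gamma)D(\pi_0\|P_X)\nonumber\\
&\le\gamma r+o(1),\label{eq:IUX}\\
I(U;Y)&\ge\frac\gamma n\sum_{t=1}^nD(\rho_t\|P_Y)\ge\gamma(\theta_n-2\mu_n),\label{eq:IUY}
\end{align}
where
\begin{itemize}
\item \eqref{eq:IUX} uses \eqref{eq:p1} and $D(\pi_0\|P_X)\to0$;
\item \eqref{eq:IUY} drops the nonnegative term for $U=0$ and uses \eqref{eq:p2}.
\end{itemize}
By \eqref{eq:r} and \eqref{eq:IUX}, $(1-\epsilon)I(U;X)\le R$ for all large $n$. Hence, by \eqref{eq:IUY}, the right-hand side of \eqref{eq:main} is at least $\gamma\limsup_{n\to\infty}\theta_n$. Letting $\gamma\to1$ proves the converse.\hfill$\blacksquare$

\begin{remark}\label{rem:zero}
The definition in \cite{SW} formally admits $\epsilon=0$, although its introduction and conclusion take $\epsilon\in(0,1)$. Under the literal constraint $\alpha_n=0$, formula \eqref{eq:main} can fail: if $P_{XY}$ has full support, then $\alpha_n=0$ forces $\beta_n=1$. If $\epsilon=0$ is read as $\alpha_n\to0$, the formula holds by the same proof. The converse uses only $\limsup_n\alpha_n\le\epsilon$. For achievability, take $\mu>0$ with $I(U;X)+2\mu\le R$ and let $\mathcal E_n$ consist of all covered sequences. Then $\alpha_n\le3\mu$ for large $n$, and it suffices to let $\mu$ decrease to $0$ slowly with $n$.
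\end{remark}

\section{Conclusion}

We gave an elementary proof of the Salehkalaibar--Wigger theorem for finite alphabets and $\epsilon\in(0,1)$. In the converse, the expected length and the threshold $\epsilon$ enter only through \eqref{eq:B}, so the factor $1/(1-\epsilon)$ comes from a single use of Markov's inequality. The remaining steps need only that messages of at most $nr$ bits are sent and accepted with probability bounded away from zero. They therefore also reprove the Ahlswede--Csisz\'ar strong converse for testing against independence at any maximum rate $r>0$.

\end{document}
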